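# How Much Conditional Mutual Information Survives a Diffeomorphic Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Mutual Information (CMI) is often approached by transforming $X$ and $Y$ so that each becomes independent of $Z$, and then measuring the Mutual Information (MI) between the results. We determine, up to constants, how much information the best such transformations retain in the worst case. Our results hold at the population level, for smooth positive densities on cubes, with $X$ and $Y$ of dimension $d\ge2$. Among laws whose conditional densities have rank at most $m$ and whose CMI is at least $t\in(0,\ln m)$, the answer is

$$(e^{t/2}-1)^2\,\frac{\ln m}{m}.$$

For $t<\ln(m/3)$, using the Gaussian log-determinant formula in place of MI replaces $\ln m$ by $\min(d,\ln m)$. For Hölder densities bounded away from zero, we find the exact order of the retained MI as $t\to0$, including logarithms. There are three regimes, determined by the smoothness and the dimensions. We also bound the power of independence tests that see only the transformed variables.

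## 1 Introduction

CMI measures the dependence between $X$ and $Y$ that is left once $Z$ is known. The conditioning makes it hard to estimate, so it is attractive to remove $Z$ first. The DINE estimator (Duong and Nguyen 2023) does this with two conditional normalizing flows, $X'=\tau_X(X;Z)$ and $Y'=\tau_Y(Y;Z)$, and is presented as reducing every CMI problem to an MI problem with the same value.

The lemma behind this reduction assumes that the *pair* $(X',Y')$ is independent of $Z$. Fitting the two flows only makes $X'$ and $Y'$ independent of $Z$ *separately*.

Several consequences of this kind of gap are known. For scalar variables, the conditional distribution functions lead to the partial copula (Bergsma 2011), which can be the independence copula despite conditional dependence (Spanhel and Kurz 2016). Butakov et al. (2024) observe that DINE's Gaussian formula is only a lower bound on MI and can vanish for a dependent pair. These examples concern fixed transformations. Painsky and Tishby (2018) do optimize over Gaussianizing transformations, without a conditioning variable, and bound the Gaussian formula above by non-linear canonical correlations. That bound does not constrain the full MI of the transformed pair.

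This leaves room for a repair. Infinitely many flows fit the conditional marginals exactly, and one could select the best of them and then apply an ideal MI estimator. To our knowledge, no sharp guarantee for this procedure is available.

**Present work.** We give matching upper and lower bounds for it. The obstruction is that $Z$ can switch among dependence patterns that no relabelling of $X$ and $Y$ can align. In the other direction, every pattern of rank $m$ can be partly aligned with a common Gaussian pattern in about $\ln m$ dimensions.

**Contributions.** For smooth positive densities on cubes and $d\ge2$:

- We find the worst-case retained MI at every rank $m$ and CMI level $t\in(0,\ln m)$, up to absolute constants. The Gaussian formula already attains this order when $d\ge\ln m$ (Theorem 1).
- We find the worst-case retained MI for weak dependence in Hölder classes bounded away from zero, for every smoothness and every dimension of $Z$ (Theorem 2).
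- We give alternatives that are nearly invisible to tests based only on transformed samples, even if the transformations leak some information about $Z$. Here the transformations are fixed independently of the test sample (Corollary 1).

## 2 Background

### 2.1 Conditional Mutual Information

Throughout, $X,Y\in[0,1]^d$ with $d\ge2$, and $Z\in[0,1]^{d_Z}$ with $d_Z\ge1$. Every data law $P$ has a density $p$ that is $C^\infty$ and positive on the closed cube. We write

$$I(P)=I(X,Y|Z)=\mathbb E\ln\frac{p(X,Y|Z)}{p(X|Z)\,p(Y|Z)},$$

and $P_0$ for the uniform law. The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$. Constants are absolute, except in Section 4.2 and its proofs.

### 2.2 Decoupled Re-parametrization

**Definition 1** (Decoupling). An *encoder pair* consists of Markov kernels $K(\cdot|x,z)$ and $K'(\cdot|y,z)$ into standard Borel spaces, applied independently to produce surrogates $X'$ and $Y'$. It is a *decoupling* if $X'$ and $Y'$ are each independent of $Z$.

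An *exact flow pair* consists of smooth maps $\tau_X,\tau_Y$ that, for every $z$, are diffeomorphisms $(0,1)^d\to\mathbb R^d$ sending $P_{X|Z=z}$ and $P_{Y|Z=z}$, respectively, to the standard Gaussian.

**Definition 2** (Retained information). With suprema over exact flow pairs and $\Sigma=\mathbb E[X'Y'^{\top}]$, let

$$R(P)=\sup I(X',Y'),\qquad G(P)=\sup\Big\{-\tfrac12\ln\det(\mathrm{Id}-\Sigma\Sigma^\top)\Big\}.$$

Thus $G$ is the largest population value of DINE-Gaussian over perfectly fitted flows. We have $G\le R\le I$. The first inequality follows from the maximum-entropy property of the Gaussian. The second follows from $I(X',Y')\le I(X',(Y',Z))=I(X',Y'|Z)$.

Giving up invertibility, or allowing randomness, gains nothing.

**Lemma 1** (Flows suffice). $R(P)$ is the supremum of $I(X',Y')$ over all decouplings. Likewise, $G(P)$ is unchanged if its supremum is taken over all decouplings with standard Gaussian marginals in $\mathbb R^d$.

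All proofs are in the Supplementary Material.

## 3 Retaining and Hiding Information

### 3.1 Flows That Retain Information

For a real random variable, let $\|\xi\|_{\psi_2}=\inf\{b>0:\mathbb Ee^{\xi^2/b^2}\le2\}$. For a random vector, let $\|F\|_{\psi_2}=\sup_{|\theta|=1}\|\langle\theta,F\rangle\|_{\psi_2}$. The covariance of two vectors means the sum of their coordinatewise covariances.

**Definition 3** (Subgaussian correlation). For a pair $(X,Y)$ and an integer $r\ge1$, let

$$\rho_r=r^{-1/2}\sup\operatorname{Cov}\big(F(X),\tilde F(Y)\big),$$

where $F,\tilde F$ are $\mathbb R^r$-valued with $\psi_2$ norms at most one. We write $\rho_r(z)$ for its value under $P_{XY|Z=z}$.

Correlations of this kind can be aligned across all values of $z$.

**Lemma 2** (Gaussian lifting). For every $r$, $R(P)\ge c\,(\mathbb E\rho_r(Z))^2$. If $r\le d$, the same bound holds for $G(P)$.

The next lemma supplies the logarithmic factor in our lower bounds.

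**Lemma 3** (Rounding). Let $(X,Y)$ have a joint density, let $M\ge2$, and let $1\le r\le2\ln M$. If a vector $u=u(X)$ satisfies $|u|\le1$ and $\mathbb E[uu^\top]\preceq\mathrm{Id}/M$, then

$$\mathbb E\big|\mathbb E[u|Y]-\mathbb Eu\big|\le C\,\frac{\rho_1+\rho_r}{\sqrt r}.$$

### 3.2 Laws That Hide Information

A *bump family* is a finite family of smooth $[0,1)$-valued functions on an open cube, with disjoint compact supports and equal positive integrals.

**Definition 4** (Switching law). Let $W^1,\dots,W^N$ be non-negative $M\times M$ matrices whose row and column averages all equal one. Given bump families $(\varphi_\alpha)_{\alpha\le M}$ and $(\chi_g)_{g\le N}$, define

$$p(x,y,z)=1+\sum_g\chi_g(z)\sum_{\alpha,\beta}(W^g_{\alpha\beta}-1)\,\varphi_\alpha(x)\varphi_\beta(y),\qquad \kappa=\sum_g\int\chi_g .$$

Both $(X,Z)$ and $(Y,Z)$ are uniform under this law. For an encoder pair, let $P'$ and $P_0'$ be the laws of $(X',Y')$ under $P$ and $P_0$. Its *leakage* $\ell=I(X',Z)+I(Y',Z)$ is the same under both.

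**Lemma 4** (Permutation blocks). Let $M=qk$ with $k\ge2$. Let the $W^g$ run over all $q\times q$ block matrices in which every block is $k$ times a $k\times k$ permutation matrix. Then, for any bumps, every encoder pair satisfies

$$\mathrm{KL}(P'\|P_0')\le\frac2q\,(2\ln M+\ell).$$

In particular, $R(P)\le4(\ln M)/q$.

**Lemma 5** (Sign blocks). For all $q,N\ge1$ there are $S^1,\dots,S^N\in\{\pm1\}^{q\times q}$ with the following property. Take $M=2q$ and $W^g_{(a,\epsilon),(b,\epsilon')}=1+\epsilon\epsilon'S^g_{ab}$, where $\epsilon,\epsilon'\in\{\pm1\}$. Then, for any bumps,

$$R(P)\le C\kappa^2\Big(\frac1N+\frac{\ln(2q)}q\Big).$$

## 4 Theoretical Properties

### 4.1 Finite Rank

We say that $P$ has *rank at most $m$* if, for each $z$, the functions $p(\cdot,y,z)$ span a space of dimension at most $m$ as $y$ varies. This covers conditional mixtures of $m$ product densities, with weights and components depending on $z$.

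**Lemma 6** (Information forces correlation). Suppose $P$ has rank at most $m$, where $m\ge2$, and let $I_z=I(X,Y|Z=z)$. For $1\le r\le2\ln m$,

$$e^{I_z/2}-1\le C\sqrt{m/r}\,\big(\rho_1(z)+\rho_r(z)\big).$$

**Theorem 1** (Retention at finite rank). Let $m\ge2$ and $0<t<\ln m$. With infima over laws of rank at most $m$ satisfying $I(P)\ge t$,

$$\inf R(P)\asymp(e^{t/2}-1)^2\,\frac{\ln m}m .$$

If also $t<\ln(m/3)$, then

$$\inf G(P)\asymp(e^{t/2}-1)^2\,\frac{\min(d,\ln m)}m .$$

For example, take $t=\ln m-2\ln\ln m$. There are laws whose CMI is at least $t$, and so tends to infinity, while no decoupling retains more than $O(1/\ln m)$.

### 4.2 Smooth Densities

Fix $s>0$ and $L\ge2$. Let $\mathcal H(s,L)$ contain the laws with $p\ge1/L$ and $\|p\|_{C^s}\le L$. The Hölder norm is taken jointly in $(x,y,z)$. It bounds the derivatives up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest ones. Constants may now depend on $s,L,d,d_Z$. Put

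$$D(x,y,z)=p(x,y,z)-p(x,z)\,p(y,z)/p(z).$$

Smoothness in $z$ offers a second way to retain information, through the following lemma.

**Lemma 7** (Localization). Let $P\in\mathcal H(s,L)$. For any finite measurable partition $(E_i)$ of $[0,1]^{d_Z}$ and any measurable $w$ with $|w|\le1$,

$$R(P)\ge c\sum_i\Big\|\int_{E_i}w(z)D(\cdot,\cdot,z)\,dz\Big\|_2^2 .$$

**Theorem 2** (Retention under smoothness). For all sufficiently small $t>0$,

$$\inf_{\substack{P\in\mathcal H(s,L)\\ I(P)\ge t}}R(P)\asymp
\begin{cases}
t^{\,1+d_Z/(2s)}, & d_Z<d,\\[3pt]
t^{\,1+d/(2s)}\ln(1/t), & d_Z\ge d,\ \ 2s<d,\\[3pt]
t\,\big(t\ln(1/t)\big)^{d_Z/(d_Z+2s-d)}, & d_Z\ge d,\ \ 2s\ge d .
\end{cases}$$

In particular, no fixed Hölder class of this kind guarantees that a constant fraction of the CMI is retained.

## 5 Application in Conditional Independence Testing

### 5.1 Context

Duong and Nguyen (2023) test conditional independence by permuting the surrogates, and Bergsma (2011) also tests a transformed pair alone. He et al. (2025) instead test $X'$ against $(Y',Z)$, which preserves the hypothesis exactly. The following result quantifies the cost of discarding $Z$, whatever statistic is used.

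### 5.2 Limits on Power

**Corollary 1** (Power of surrogate tests). Let $\ln2\le t<\ln m$. There is a law $P$ of rank at most $m$, with $I(P)\ge t$ and with $(X,Z)$ and $(Y,Z)$ uniform, such that:

1. A test using one raw triple has level at most $e^{-t}$ under $P_0$ and power at least $0.99$ under $P$.
2. Fix any encoder pair, with leakage $\ell$. A test that sees only $n$ i.i.d. surrogate pairs and has level $\alpha$ under $P_0$ has power under $P$ at most
$$\alpha+\sqrt{3ne^t(2\ln m+\ell)/m}.$$

The encoders and the test may be designed with full knowledge of $P$. At $t=\frac12\ln m$, one raw observation suffices, while decoupled surrogates need at least order $\sqrt m/\ln m$ observations.

## 6 Conclusion

We have determined the worst-case value of reducing CMI to MI by separate conditional transformations, under rank and under smoothness constraints. Richer flows, other base distributions and better MI estimators cannot improve these orders for $R$. The flows attaining the lower bounds depend on the joint law and need not be autoregressive. We make no claim about learning them from data.

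# Supplementary Material

## A. Tools

We use the following known results.

- **(T1)** (van Handel 2025, Corollary 1.2.) There is an absolute $c>0$ such that every centred $F\in\mathbb R^r$ with $\|F\|_{\psi_2}\le2$ can be coupled with a standard Gaussian $\gamma$ so that $\mathbb E[\gamma|F]=cF$.
- **(T2)** (Grothendieck 1953.) Let $\Delta$ be integrable on a product of probability spaces. The supremum of $\iint\Delta(x,y)\langle a(x),b(y)\rangle$ over vector functions with $|a|,|b|\le1$ is at most $C$ times the supremum over scalar ones.
- **(T3)** (Carlen, Lieb and Loss 2006.) For a non-negative $k\times k$ matrix $F$ and a uniform permutation $\pi$, $\ \mathbb E\prod_iF_{i\pi(i)}\le\prod_i(k^{-1}\sum_jF_{ij}^2)^{1/2}$.
- **(T4)** (Marcus, Spielman and Srivastava 2018.) For $q\ge3$ and $m\ge2$, some sum of $q$ permutation matrices of size $m$ has norm at most $2\sqrt{q-1}$ on vectors with zero sum.
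- **(T5)** (Littlewood 1930.) The entrywise $\ell_{4/3}$ norm of a matrix is at most the geometric mean of the sum of its Euclidean row norms and the sum of its Euclidean column norms.

We also use the Donsker–Varadhan formula $\mathrm{KL}(P\|Q)=\sup_T\{\mathbb E_PT-\ln\mathbb E_Qe^T\}$, over bounded measurable $T$.

For a pair $(X,Y)$, write $\mathbb E_0$ for expectation under $P_X\otimes P_Y$, and put $\Delta=p(x,y)/(p(x)p(y))-1$. Then

$$I(X,Y)=\mathbb E_0\Psi(\Delta),\qquad \Psi(v)=(1+v)\ln(1+v)-v .$$

For $v\ge-1$ we have $\Psi(v)\le v^2$ and $\Psi(v)\le|v|(1+\ln_+|v|)$. On bounded ranges, $\Psi(v)$ is comparable to $v^2$.

Finally, convexity gives $e^{b\xi^2}\le1+(e^b-1)\xi^2$ for $|\xi|\le1$. Hence

$$|\xi|\le1,\quad\mathbb E\xi^2\le\eta\quad\Longrightarrow\quad\|\xi\|_{\psi_2}\le\big(\ln(1+1/\eta)\big)^{-1/2}.\tag{1}$$

## B. Proofs

### Proof of Lemma 1

This is a parametrized form of the classical approximation of couplings by diffeomorphisms (Brenier and Gangbo 2003).

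*Normalization.* Successive conditional distribution functions give smooth conditional diffeomorphisms that make $X$ and $Y$ each uniform given $Z$. We may therefore assume this uniformity, with $p(x,y|z)$ continuous on the closed cube.

Take any decoupling. The law of $X'$ is that of $\phi(U)$ for some measurable $\phi$, with $U$ uniform on $(0,1)^d$. Replace $X'$ by a draw of $U$ conditioned on $\phi(U)=X'$, and do likewise for $Y'$. This preserves MI. For standard Gaussian marginals in $\mathbb R^d$, take $\phi$ to be the coordinatewise Gaussian quantile map.

It now suffices to approximate the joint law of these uniform surrogates weakly, using volume-preserving conditional diffeomorphisms. Indeed, MI is weakly lower semicontinuous. After the Gaussian quantile map, cross-covariances converge because the marginals are fixed. The log-determinant formula is continuous with values in $[0,\infty]$.

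*Discretization.* Divide the cube into congruent cells $Q_i$. For almost every $z$, the matrix $\pi_{ij}(z)=\Pr(X'\in Q_j\mid X\in Q_i,z)$ is doubly stochastic. Define $\pi'(z)$ similarly.

Replace $p(x,y|z)$ by its cell averages. This changes the joint cell probabilities of $(X',Y')$ by $o(1)$ in $\ell_1$ as the mesh shrinks, uniformly over encoders. After the replacement, those probabilities depend only on $(\pi,\pi')$, continuously in $L^1(dz)$.

So we need only approximate $\pi$ and $\pi'$ on a fixed grid. We may take them to be rational and constant on finitely many boxes in $z$. A rational doubly stochastic matrix is realized by a permutation of the cells of a finer grid. Such a permutation is a product of swaps of adjacent cells.

*Swaps.* Give the union of two adjacent cells the coordinates $[-2,2]\times[-1,1]^{d-1}$, and set $H=((x_1/2)^{2j}+x_2^{2j})^{1/j}$. This function is even and homogeneous of degree two. All non-zero orbits of its planar Hamiltonian flow therefore have the same period, and the half-period map is $(x_1,x_2)\mapsto-(x_1,x_2)$.

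Multiply the vector field by a smooth cutoff in $H$, compactly supported in $(0,1)$, and by one in $(x_3,\dots,x_d)$. It remains divergence-free. For large $j$ and suitable cutoffs, its flow exchanges the two cells outside a set of arbitrarily small volume.

Compose these flows, multiplying each running time by a smooth cutoff in $z$ that is supported in the relevant box and equals one on nearly all of it. This gives the required conditional diffeomorphisms. ∎

### Proof of Lemma 2

Normalize the conditional marginals as above, which leaves $\rho_r(z)$ unchanged. The admissible functions no longer depend on $z$, and their covariances are equicontinuous in $z$. Hence $\rho_r$ is continuous, and we can choose $F_z,\tilde F_z$, piecewise constant in $z$, that attain it within $\varepsilon$.

Centring at most doubles a $\psi_2$ norm. By (T1), there is a decoupling with standard Gaussian marginals in $\mathbb R^r$ such that $\mathbb E[X'|X,Z=z]=c(F_z(X)-\mathbb EF_z)$, and similarly for $Y'$. It satisfies $\operatorname{tr}\Sigma\ge c^2\sqrt r\,(\mathbb E\rho_r(Z)-\varepsilon)$. Moreover,

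$$I(X',Y')\ge-\tfrac12\ln\det(\mathrm{Id}-\Sigma\Sigma^\top)\ge\tfrac12\|\Sigma\|_F^2\ge\frac{(\operatorname{tr}\Sigma)^2}{2r}.$$

If $r<d$, append independent Gaussian coordinates. Apply Lemma 1 and let $\varepsilon\to0$. ∎

### Proof of Lemma 3

Let $v(Y)$ be the unit vector along $\mathbb E[u|Y]-\mathbb Eu$, or zero where that vector vanishes. We must bound $\operatorname{Cov}(u,v)$. Let $\Pi$ project onto the eigenspaces of $\mathbb E[vv^\top]$ with eigenvalues above $M^{-1/2}$. Its rank is at most $\sqrt M$. With $\tilde v=v-\Pi v$,

$$\operatorname{Cov}(u,v)=\operatorname{Cov}(\Pi u,v)+\operatorname{Cov}(u,\tilde v).$$

Since $r\le2\ln M$, (1) gives

$$|\xi|\le1,\quad\mathbb E\xi^2\le M^{-1/2}\quad\Longrightarrow\quad\|\xi\|_{\psi_2}\le2/\sqrt r.\tag{2}$$

*First term.* We have $\mathbb E|\Pi u|^2\le M^{-1/2}$. Apply (T2) to the kernel $\Delta(x,y)|\Pi u(x)|$, and then use (2):

$$\operatorname{Cov}(\Pi u,v)\le C\sup_{|a|,|b|\le1}\operatorname{Cov}\big(|\Pi u|\,a(X),\,b(Y)\big)\le C\rho_1/\sqrt r .$$

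*Second term.* Let $\Gamma$ be a standard Gaussian matrix with $r$ rows. Taking $\psi_2$ norms at fixed $\Gamma$,

$$r\operatorname{Cov}(u,\tilde v)=\mathbb E_\Gamma\operatorname{Cov}(\Gamma u,\Gamma\tilde v)\le\sqrt r\,\rho_r\,\mathbb E_\Gamma\big[\|\Gamma u\|_{\psi_2}\|\Gamma\tilde v\|_{\psi_2}\big].$$

It remains to show that $\mathbb E_\Gamma\|\Gamma w\|_{\psi_2}^2\le C$ whenever $|w|\le1$ and $\mathbb E[ww^\top]\preceq M^{-1/2}\mathrm{Id}$. Both $u$ and $\tilde v$ satisfy these conditions. We follow the net argument of Milman (1971).

By (2), the seminorm $\mathsf N(a)=\|\langle a,w\rangle\|_{\psi_2}$ is $2/\sqrt r$-Lipschitz. For a standard Gaussian $\gamma$, we have $\mathbb E_\gamma\mathbb E_w e^{3\langle\gamma,w\rangle^2/8}\le2$. The Markov and Jensen inequalities then bound the median of $\mathsf N(\gamma)$ by $4/\sqrt3<3$. Gaussian concentration and a $\frac12$-net of the unit sphere of $\mathbb R^r$ give

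$$\Pr{}_\Gamma\big(\|\Gamma w\|_{\psi_2}>2(3+b)\big)\le5^re^{-rb^2/8}.$$

For $b\ge6$ this is at most $5e^{-b^2/8}$, which proves the claim. ∎

### Properties of switching laws

The functions $f_\alpha=M\varphi_\alpha+1-\sum_\beta\varphi_\beta$ are probability densities with average one, and

$$p=1-\sum_g\chi_g(z)+\sum_g\chi_g(z)\,M^{-2}\sum_{\alpha,\beta}W^g_{\alpha\beta}f_\alpha(x)f_\beta(y).$$

So $p$ is a smooth positive density of rank at most $M$.

*Surrogate laws.* For an encoder pair, put $K^z_\alpha=\int K(\cdot|x,z)f_\alpha(x)\,dx$, and define $K'^z_\beta$ similarly. Their averages over labels are the conditional laws $\mu_z,\nu_z$ of $X',Y'$. Write $\mu,\nu$ for the unconditional laws.

Call $\chi_g(z)/\kappa$ the *active law* of $(g,Z)$. Under it, $g$ is uniform. With expectations under this law, set

$$P_1=\mathbb E\Big[M^{-2}\sum_{\alpha,\beta}W^g_{\alpha\beta}\,K^Z_\alpha\otimes K'^Z_\beta\Big],\qquad Q_1=\mathbb E[\mu_Z\otimes\nu_Z].$$

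For a common probability law $Q_0$,

$$P'=(1-\kappa)Q_0+\kappa P_1,\qquad P_0'=(1-\kappa)Q_0+\kappa Q_1.\tag{3}$$

For a decoupling, $Q_0=Q_1=\mu\otimes\nu$.

*Calibration.* Let $I(W)$ be the average of $W^g_{\alpha\beta}\ln W^g_{\alpha\beta}$ over all indices. As the bumps approach indicators of partitions into equal slabs, $I(P)=\int\Psi(p-1)$ tends to $I(W)$. Thus $I(P)\ge t$ is attainable whenever $t<I(W)$.

If $t<\ln2\le I(W)$, we can also ensure $\kappa\le2t$. First arrange $I(P)\ge\max(t,\frac12)$. Then compress all the $\chi_g$ along $z_1$ by the factor $t/I(P)$, which multiplies both $I(P)$ and $\kappa$ by that factor.

### Proof of Lemma 4

The idea is that vertex labels carry too little information to describe a random graph, as in counting bounds for adjacency labelling (Kannan, Naor and Rudich 1992).

Identify $g$ with an array of permutations $(\pi_{ab})_{a,b\le q}$, and labels with pairs $(a,i)\in[q]\times[k]$. Draw $(g,Z)$ from the active law. Then draw $\omega_\alpha\sim K^Z_\alpha$ and $\omega'_\beta\sim K'^Z_\beta$ independently for all $2M$ labels. Call the resulting law $\mathbb P$. Under a second law $\mathbb Q$, draw all the $\omega$'s from $\mu$ and all the $\omega'$'s from $\nu$, independently of each other and of $(g,Z)$.

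Since $K^z_\alpha\le M\mu_z$,

$$\frac1M\sum_\alpha\mathrm{KL}(K^z_\alpha\|\mu)\le\ln M+\mathrm{KL}(\mu_z\|\mu).$$

The active density of $Z$ is at most $1/\kappa$. Therefore $\mathrm{KL}(\mathbb P\|\mathbb Q)\le M(2\ln M+\ell/\kappa)$.

For a bounded function $T$, define

$$\Xi=\frac12\sum_{a,b,i}\Big[T(\omega_{ai},\omega'_{b,\pi_{ab}(i)})-\ln\Big(\frac1k\sum_je^{T(\omega_{ai},\,\omega'_{bj})}\Big)\Big].$$

Under $\mathbb Q$, the permutations are independent and uniform given $(\omega,\omega')$. Applying (T3) to $e^{T/2}$ in each block gives $\mathbb E_{\mathbb Q}e^\Xi\le1$. Hence $\mathbb E_{\mathbb P}\Xi\le\mathrm{KL}(\mathbb P\|\mathbb Q)$.

The sum has $qM$ terms. Under $\mathbb P$, with uniformly random indices, $(\omega_{ai},\omega'_{b,\pi_{ab}(i)})$ has law $P_1$ and $(\omega_{ai},\omega'_{bj})$ has law $Q_1$. Jensen's inequality gives

$$\mathbb E_{\mathbb P}\Xi\ge\frac{qM}2\big(\mathbb E_{P_1}T-\ln\mathbb E_{Q_1}e^T\big).$$

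Taking the supremum over $T$ yields $\mathrm{KL}(P_1\|Q_1)\le\frac2q(2\ln M+\ell/\kappa)$. By (3) and joint convexity, $\mathrm{KL}(P'\|P_0')\le\kappa\,\mathrm{KL}(P_1\|Q_1)$. Since $\kappa\le1$, the first claim follows. For a decoupling, $\ell=0$ and $P_0'=\mu\otimes\nu$, which gives the second. ∎

### Proof of Lemma 5

We reduce arbitrary encoders to finitely many relabellings by sampling, a device familiar from graph limits (Lovász 2012).

*Choice of signs.* Let $\mathcal U$ be the set of $q\times q$ matrices with entries in $\{0,\pm1\}$ and at most one non-zero entry in each row and column. It has at most $(2q+1)^q$ elements. Put

$$\Theta=\max_{U_g,V_g\in\mathcal U}\Big\|\sum_gU_gS^gV_g^\top\Big\|_F .$$

Choose all signs independently and uniformly. For fixed $U_g,V_g$ and $\|T\|_F=1$, the inner product $\langle T,\sum_gU_gS^gV_g^\top\rangle$ is a Rademacher sum of variance at most $N$. Use a $\frac12$-net of at most $5^{q^2}$ matrices $T$, together with the usual bound on the expected maximum of subgaussian variables. It follows that some choice of signs satisfies

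$$\Theta^2\le8N\big(q^2\ln5+2qN\ln(2q+1)\big).\tag{4}$$

*Reduction.* Take a decoupling. By (3), $I(X',Y')$ is at most $\kappa^2$ times the chi-squared divergence of $P_1$ from $\mu\otimes\nu$. By convexity, it suffices to bound that divergence when $Z$ takes a fixed value $z_g$ given $g$, where $\mu_{z_g}=\mu$ and $\nu_{z_g}=\nu$. The density of $P_1$ with respect to $\mu\otimes\nu$ is then $1+\delta$, where

$$\delta(\omega,\omega')=\frac1N\sum_{g,a,b}S^g_{ab}F^g_a(\omega)\tilde F^g_b(\omega'),\qquad F^g_a=\frac1{2q}\,\frac{d(K^{z_g}_{a,+}-K^{z_g}_{a,-})}{d\mu},$$

and $\tilde F$ is defined in the same way from $K'$.

*Sampling.* Draw $\omega_1,\dots,\omega_q$ independently from $\mu$. For each $g$ and $i$, independently draw a label $(a_i^g,\epsilon_i^g)$ from its posterior given $\omega_i$, in the model with a uniform label and output kernel $K^{z_g}$. Set $(U_g)_{ia}=\epsilon_i^g$ if $i$ is the only index with $a_i^g=a$, and zero otherwise. Then $U_g\in\mathcal U$.

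For fixed $g$, the triples $(\omega_i,a_i^g,\epsilon_i^g)$ are i.i.d. with uniform labels. Therefore

$$\mathbb E[(U_g)_{ia}\mid\omega_i]=\theta F_a^g(\omega_i),\qquad\theta=(1-1/q)^{q-1}\ge1/e,$$

with $\theta=1$ when $q=1$.

Construct $V_g$ independently from samples $\omega'_j\sim\nu$, and put $H=N^{-1}\sum_gU_gS^gV_g^\top$. Then $\mathbb E[H_{ij}|\omega_i,\omega_j']=\theta^2\delta(\omega_i,\omega'_j)$. By Jensen's inequality,

$$\theta^4q^2\|\delta\|^2_{L^2(\mu\otimes\nu)}\le\mathbb E\|H\|_F^2\le\Theta^2/N^2 .$$

Combining this with (4) proves the lemma. ∎

### Proof of Lemma 6

Fix $z$ and omit it. We use a regularized form of the change of density of Lewis (1978). Combining a factorization with (T2) is also how discrepancy is bounded below for low-rank sign matrices (see Linial and Shraibman 2009).

*Change of density.* The functions $1+\Delta(\cdot,y)$ span a space $V$ of dimension $k\le m$. It contains their average, the constant one, and hence every $\Delta(\cdot,y)$. Let $\zeta(x)\in\mathbb R^k$ list a basis of $V$. Over invertible matrices $A$, minimize

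$$\mathbb E\sqrt{1+|A\zeta(X)|^2}-\frac1m\ln|\det A| .$$

The first term grows linearly in $\|A\|$, so the objective diverges as $\|A\|\to\infty$. It also diverges as $A$ approaches a singular matrix. A minimizer therefore exists.

At the minimizer, put $w=A\zeta$ and $h=\sqrt{1+|w|^2}\ge1$. Differentiating along $(\mathrm{Id}+\varepsilon B)A$ for arbitrary $B$ gives

$$\mathbb E[ww^\top/h]=\mathrm{Id}/m,\qquad\text{and so}\qquad\mathbb Eh=\mathbb E[1/h]+k/m\le2 .$$

Thus $u=w/h$ satisfies the hypotheses of Lemma 3 with $M=m$.

Write $\Delta(\cdot,y)=\langle\theta_y,w\rangle$ and $a(y)^2=\mathbb E_X[\Delta(X,y)^2/h(X)]$. Then $a(y)^2=|\theta_y|^2/m$, while $\mathbb E[u|y]-\mathbb Eu=\theta_y/m$. Lemma 3 gives

$$\Lambda:=\mathbb Ea(Y)\le C\sqrt{m/r}\,(\rho_1+\rho_r).\tag{5}$$

*Strong dependence.* Let $f=1+\Delta$. Jensen's inequality and $h\ge1$ give

$$I=\mathbb E\ln\frac fh+\mathbb E\ln h\le\mathbb E_Y\ln\mathbb E_X\frac{f^2}h+\ln2\le2\ln(1+\Lambda)+\ln2 .$$

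If $\Lambda\ge1$, then $e^{I/2}\le2\sqrt2\,\Lambda$, and (5) finishes the proof.

*Weak dependence.* The case $\Lambda=0$ is trivial, so let $0<\Lambda<1$. Then $I\le3\ln2$, which implies $e^{I/2}-1\le I$. Put $\tilde h(y)=1+a(y)/\Lambda$, so that $\tilde h\ge1$ and $\mathbb E\tilde h=2$. With $H=\Lambda h(x)\tilde h(y)$,

$$\Psi(\Delta)\le|\Delta|\,(1+\ln_+|\Delta|)\le|\Delta|+\Delta^2/H+(\Delta+2)\ln_+H .$$

We have

$$\mathbb E_0|\Delta|\le\sqrt2\,\Lambda,\qquad\mathbb E_0\frac{\Delta^2}H=\mathbb E\frac{a^2}{\Lambda+a}\le\Lambda,\qquad\mathbb E_0\ln_+H\le\mathbb E_0H\le4\Lambda .$$

Hence $I\le11\Lambda+\mathbb E_0[\Delta\ln_+H]$.

Let $b=\ln(1/\Lambda)$. Then

$$\ln_+H=\int_{\mathbb R}\mathbf 1\{\ln h>\sigma\}\,\mathbf 1\{\ln\tilde h>b-\sigma\}\,d\sigma .$$

For $\sigma\notin[0,b]$, one indicator is constant, so their covariance vanishes. For $0<\sigma<b$, we have $\Pr(\ln h>\sigma)\le1/(e^\sigma-1)$, because $\mathbb E(h-1)\le1$. By (1), the first indicator has $\psi_2$ norm at most $\sigma^{-1/2}$. Similarly, the second has norm at most $(b-\sigma)^{-1/2}$. Therefore

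$$\mathbb E_0[\Delta\ln_+H]\le\rho_1\int_0^b\frac{d\sigma}{\sqrt{\sigma(b-\sigma)}}=\pi\rho_1 .$$

The lemma follows from (5), since $r\le m$. ∎

### Proof of Theorem 1

*Lower bounds.* For $1\le r\le2\ln m$, Jensen's inequality and Lemmas 6 and 2 give

$$e^{t/2}-1\le\mathbb E[e^{I_Z/2}-1]\le C\sqrt{mR(P)/r}.$$

When $r\le d$, the same holds with $G$ in place of $R$. Take $r=\lceil\ln m\rceil$ for $R$, and $r=\min(d,\lceil\ln m\rceil)$ for $G$.

*Upper bound for $R$.* Note that $(e^{t/2}-1)^2\asymp t^2$ for $t<\ln2$, and $(e^{t/2}-1)^2\asymp e^t$ otherwise.

If $t<\ln2$, use Lemma 5 with $q=\lfloor m/2\rfloor$ and $N=m$. Here $I(W)=\ln2$, so calibration gives $I(P)\ge t$ with $\kappa\le2t$. Thus $R(P)\le Ct^2(\ln m)/m$.

If $t\ge\ln2$, use Lemma 4 with $k=\lfloor e^t\rfloor+1\le m$ and $q=\lfloor m/k\rfloor$. Then $I(W)=\ln k>t$ and

$$1/q\le2k/m\le3e^t/m.\tag{6}$$

Thus $R(P)\le12e^t(\ln m)/m$.

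*Upper bound for $G$.* If $d\ge\ln m$, use $G\le R$. Otherwise $m\ge8$, and we apply the canonical-correlation argument of Painsky and Tishby (2018) to an expander.

Put $q=\lfloor m/2\rfloor$ if $t<\ln2$, and $q=\lceil me^{-t}\rceil-1$ otherwise. Since $t<\ln(m/3)$, we have $q\ge3$ and $q\asymp me^{-t}$. Take $N=1$, and let $W$ be $m/q$ times the matrix in (T4). Its non-zero entries are at least $m/q$, so $I(W)\ge\ln(m/q)>t$. Calibrate so that $I(P)\ge t$, with $\kappa\le2t$ when $t<\ln2$.

Take any exact flow pair and unit vectors $\theta,\tilde\theta$. The means of $\langle\theta,X'\rangle$ under the laws $K^z_\alpha$ have average zero and mean square at most one. The same holds for $\langle\tilde\theta,Y'\rangle$. By (3) and (T4),

$$|\theta^\top\Sigma\tilde\theta|\le2\kappa\sqrt{q-1}/q\le\sqrt8/3 .$$

Consequently $G(P)\le Cd\kappa^2/q\le C(e^{t/2}-1)^2d/m$. ∎

### Proof of Lemma 7

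By splitting $w$ into its positive and negative parts, we may assume $0\le w\le1$. Let $\eta=1/(2L^2)$, and note that $p(x|z),p(y|z)\le L^2$.

Given $z$, keep $X$ with probability $\eta w(z)$. Otherwise redraw it from the density proportional to $1-\eta w(z)p(\cdot|z)$. If $z\in E_i$, translate the result by a fixed vector $b_i$ modulo one. Treat $Y$ in the same way, with $w$ replaced by one and no translation.

Both outputs are uniform given $Z$, so this is a decoupling. Since $D$ integrates to zero in $x$ and in $y$, their joint density is

$$1+\eta^2\sum_i\bar D_i(x-b_i,y),\qquad\bar D_i=\int_{E_i}wD\,dz .$$

This density is bounded by a constant. By Lemma 1, $R(P)\ge c\|\sum_i\bar D_i(\cdot-b_i,\cdot)\|_2^2$ for every choice of translations. Averaging over independent uniform $b_i$ removes all cross terms. ∎

### Proof of Theorem 2

**Upper bounds.** Take grids of mesh $h\le\frac12$, with $1/h$ an integer. Use Lemma 5 with $q=h^{-d}$ and any $1\le N\le h^{-d_Z}$. Place rescaled copies of two fixed bumps in each $x$-cell. Let the $\chi_g$ be rescaled copies of a fixed bump, of height $ch^s$, in $N$ distinct $z$-cells. For small $c$, the law belongs to $\mathcal H(s,L)$, and

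$$I(P)\asymp Nh^{d_Z+2s},\qquad\kappa\asymp Nh^{d_Z+s}.$$

Whenever $t\le I(P)\le Ct$, Lemma 5 therefore gives

$$R(P)\le C\big(th^{d_Z}+t^2h^{d-2s}\ln(1/h)\big).\tag{7}$$

In the first two regimes, take $N=h^{-d_Z}$ and $h\asymp t^{1/(2s)}$, with the constant chosen so that $I(P)\ge t$.

In the third, take $h\asymp(t\ln(1/t))^{1/(d_Z+2s-d)}$ and $N=\lceil Cth^{-d_Z-2s}\rceil$. As $t\to0$, we have $h^{d_Z+2s}=o(t)$. Since $d_Z\ge d$, we also have $t=o(h^{2s})$. Thus $N$ is admissible and $t\le I(P)\le Ct$.

In each case, (7) has the stated order.

**Lower bounds.** Let $P\in\mathcal H(s,L)$ with $I(P)\ge t$, and write $R=R(P)$. Then $\|D\|_{C^s}\le C$ and $t\le C\|D\|_2^2$.

Let $A_j$ be the orthogonal projection, in $(x,y)$, onto piecewise polynomials of coordinate degree below $\lceil s\rceil$ on the grid of mesh $2^{-j}$. Let $B_j$ be the corresponding projection in $z$. These projections commute and are uniformly bounded on $L^\infty$. By Taylor's theorem,

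$$\|D-A_jD\|_\infty+\|D-B_jD\|_\infty\le C2^{-js}.\tag{8}$$

*Step 1: coarse scales in $z$.* On each $z$-cell of level $J$, choose an orthonormal polynomial basis. It has a bounded number of elements, each bounded by $C2^{Jd_Z/2}$. Apply Lemma 7 once for each basis index, taking $w$ on every cell to be that basis function divided by $C2^{Jd_Z/2}$. Summing gives

$$\|B_JD\|_2^2\le C2^{Jd_Z}R.\tag{9}$$

Hence $t\le C(2^{Jd_Z}R+2^{-2Js})$. Choosing the least $J$ with $C2^{-2Js}\le t/2$ yields $R\ge ct^{1+d_Z/(2s)}$. This settles the first regime.

*Step 2: coefficients in $(x,y)$.* Fix $J\ge1$ and put $\lambda(z)=(\rho_1(z)+\rho_J(z))/\sqrt J$. By Lemma 2,

$$\int\lambda(z)\,dz\le C\sqrt{R/J}.\tag{10}$$

For $j\ge J$, let $e=(e_a)_{a\le M}$ be a cellwise orthonormal basis of the level-$j$ piecewise polynomials on $[0,1]^d$. Then

$$M\asymp2^{jd},\qquad J\le2\ln M,\qquad\sum_a|e_a(x)|\le C\sqrt M,\qquad\|e_a\|_1\le C/\sqrt M .$$

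Given $Z=z$, Lemma 3 applies to $u=e/(C\sqrt M)$ with $r=J$. It gives

$$\int\Big|\int e(x)D(x,y,z)\,dx\Big|\,dy\le C\sqrt M\,\lambda(z).$$

Let $\hat D_{ab}=\iint D(x,y,z)e_a(x)e_b(y)\,dx\,dy$. The last two displays bound the sum of the Euclidean column norms of $\hat D$ by $CM\lambda(z)$. The same holds for rows, by symmetry. Cauchy–Schwarz and (T5) give the entrywise bounds

$$\|\hat D\|_1\le CM^{3/2}\lambda(z),\qquad\|\hat D\|_{4/3}\le CM\lambda(z).\tag{11}$$

*Step 3: decomposition.* Put $D_j=(A_j-A_{j-1})D$ and $\delta_j(z)=\|D_j(\cdot,\cdot,z)\|_2$. By orthogonality,

$$\|D\|_2^2=\|A_JB_JD\|_2^2+\langle D,A_J(D-B_JD)\rangle+\sum_{j>J}\int\delta_j^2\,dz.\tag{12}$$

The first term is bounded by (9). At each $z$, the coefficients of $A_J(D-B_JD)$ are at most $C2^{-Js}/M$, by (8). So (11) bounds the second term by $C2^{J(d/2-s)}\int\lambda$.

For the third term, the coefficients of $D_j(\cdot,\cdot,z)$ have $\ell_2$ norm $\delta_j$ and $\ell_\infty$ norm at most $C2^{-js}/M$. Their $\ell_4$ norm is at most the geometric mean of these. Since $\delta_j^2=\langle D,D_j\rangle$ at fixed $z$, Hölder's inequality and (11) give

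$$\delta_j^2\le CM\lambda\,(\delta_j2^{-js}/M)^{1/2},\qquad\text{so}\qquad\delta_j^2\le C\lambda^{4/3}2^{2j(d-s)/3}.$$

In particular, $\delta_j=0$ where $\lambda=0$. By (8), we also have $\delta_j^2\le C2^{-2js}$. Where $\lambda>0$, put $b_j=\lambda2^{j(s+d/2)}$. The two bounds combine into

$$\delta_j^2\le C\lambda\,2^{j(d/2-s)}\min(b_j^{1/3},b_j^{-1}).\tag{13}$$

Because $b_j$ is geometric in $j$, the minima have a bounded sum.

*Step 4: the case $2s\ge d$.* Combining (9), (10), (12) and (13),

$$t\le C\big(2^{Jd_Z}R+2^{-J(s-d/2)}\sqrt{R/J}\big).$$

Hence $R\ge c\min(t2^{-Jd_Z},\,t^2J2^{J(2s-d)})$. Choose $2^{-J}\asymp(t\ln(1/t))^{1/(d_Z+2s-d)}$. Both terms then have the order claimed in the third regime.

*Step 5: the case $2s<d$.* For $J'\ge J$, use (13) up to level $J'$, and $\delta_j^2\le C2^{-2js}$ beyond it. This gives

$$t\le C\big(2^{Jd_Z}R+2^{J'(d/2-s)}\sqrt{R/J}+2^{-2J's}\big).$$

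Take the least $J'$ with $C2^{-2J's}\le t/2$, and set $J=\lceil J'/d_Z\rceil$. Then

$$R\ge c\min\big(t^{1+1/(2s)},\ t^{1+d/(2s)}\ln(1/t)\big).$$

Since $d\ge2$, the second term is the smaller for small $t$. This settles the second regime. ∎

### Proof of Corollary 1

Use the permutation-block law from the proof of Theorem 1. As its bumps approach indicators, $p$ converges in $L^1$ to $k$ times the indicator of a set of volume $1/k<e^{-t}$. Since $k\ge3$, the test that rejects when $p(X,Y,Z)>2$ satisfies part 1 once the bumps are close enough to indicators.

By Lemma 4 and (6), every encoder pair satisfies $\mathrm{KL}(P'\|P_0')\le6e^t(2\ln m+\ell)/m$. Pinsker's inequality for $n$ independent samples gives part 2. ∎
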